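# Exact Logarithmic Regret for Multiproduct Inventory Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

We study a periodic-review lost-sales system in which several products share storage, the demand distribution is unknown, and only sales are recorded. Shi, Chen and Duenyas (2016) proved regret $O(\sqrt T)$ for this system. Under weaker assumptions we give a policy, called PAN, whose regret is $(\kappa+o(1))\log T$. The constant $\kappa$ is an explicit function of the demand distribution, about which PAN needs no prior information. The constant is optimal: around each instance satisfying their assumptions there is a nonparametric family on almost all of which any given policy has regret at least $(\kappa-o(1))\log T$. PAN can also be merged with any other policy. The merged policy keeps the constant $\kappa$ and exceeds the other policy's regret by at most $O(T^\alpha)$, uniformly over distributions with a common lower bound on mean (truncated) demand, for any chosen $\alpha>0$.

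*Key words*: inventory, multi-product, censored demand, nonparametric algorithms, asymptotic efficiency

## 1. Introduction

When the demand distribution is known, products that share a warehouse can be managed by a myopic base-stock rule (Ignall and Veinott 1969). A firm that must learn the distribution meets three obstacles. Stockouts hide demand, unsold stock cannot be withdrawn, and experimenting with one product takes space from the others. This paper determines the asymptotic cost of learning and shows that none of these obstacles affects its leading term.

**Model overview and research issue.** We use the model of Shi, Chen and Duenyas (2016), hereafter SCD. There are $n$ products, demand vectors are i.i.d. over time, and unmet demand is lost and unobserved. The regret $\mathcal R_T$ is the expected excess cost over $T$ periods relative to a clairvoyant who knows the distribution. SCD's main result, their Theorem 2, is that their algorithm DDM has $\mathcal R_T\le K\sqrt T$. We ask for the smallest regret attainable under the same hypotheses, including its leading constant.

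**Main results and contributions.** There are three results.

1. PAN satisfies $\mathcal R_T/\log T\to\kappa$ on every instance covered by SCD (Theorem 1). We need only that each marginal distribution function has a positive derivative at one point, the optimal stock level. Demands may be dependent across products, there may be several capacity constraints, and the optimum may be degenerate.
2. No policy improves on $\kappa$ outside a null set of distributions, even if it observes lost sales and is exempt from carry-over (Theorem 2).
3. Given any policy $\pi$ and any $\alpha\in(0,1)$, a merged policy attains $\kappa$ and has regret at most $\mathcal R_T(\pi)+O(T^\alpha)$ for every $T$ (Theorem 3). The added term is explicit, needs no smoothness, and does not involve $n$. Every $\sqrt T$ guarantee for this model is therefore retained, with its leading constant.

The main difficulty is that the constant leaves only $o(\log T)$ for exploration, while the policy must recover from bad estimates with very high probability. PAN explores only in directions that the data show to be nearly free, at bounded total expected cost. The same observations estimate curvature and give a certificate of near-optimality that is valid for every distribution.

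Theorem 1 is asymptotic. Its lower-order terms depend on the instance and may be large, and we make no claim about performance over short horizons beyond Theorem 3.

**Relevant literature.** Three streams are related to this work.

*Multi-product inventory learning.* SCD extended the single-product analysis of Huh and Rusmevichientong (2009). Guo et al. (2026) improved the dependence on $n$ by mirror descent. Hihat et al. (2023), Ichikawa et al. (2026) and Pineci and Xu (2026) obtained square-root rates for demand that is not i.i.d.

The closest results assume strong convexity on the whole feasible set. SCD (Section 5) note that a uniform lower bound on the densities and retuned steps give $O(\log T)$. Lyu et al. (2025) prove $O(\log T)$ with several constraints, and we borrow their idea of changing the target only between batches. Pineci and Xu prove a polylogarithmic bound. These results do not identify the optimal constant. SCD's basic assumptions give strong convexity when the densities are continuous, but with an unknown modulus.

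*Data-driven newsvendor problems.* Besbes and Muharremoglu (2013) study logarithmic regret for one perishable product. For uncensored data and local strong convexity, Lyu et al. (2024) give upper and lower bounds that match up to constant factors. To our knowledge, the exact constant was not known for the nonparametric censored system considered here.

*Efficient estimation.* Lai and Robbins (1979) attained the efficient cumulative cost in scalar stochastic approximation by estimating the slope. PAN's update is a constrained version of that idea. The Gaussian limit behind $\kappa$ is that of sample average approximation (Shapiro 1989). Duchi and Ruan (2021) proved it locally minimax for smooth nondegenerate problems, and showed that averaging gradients identifies active constraints. Our lower bound combines their tilting approach with the coding argument of Rissanen (1986). The budget rule in Theorem 3 is in the spirit of conservative bandits (Wu et al. 2016).

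**General notation.** Superscripts index products. Vector inequalities, $x^+$, the maximum $x\vee y$ and the minimum $x\wedge y$ are componentwise. The norm $\|\cdot\|$ is Euclidean, and $\|w\|_H^2=w\cdot Hw$. A statement indexed by $k$ holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(k^{-q})$ for every $q$. All $O(\cdot)$ and $o(\cdot)$ bounds are deterministic.

## 2. Multi-Product Stochastic Inventory Systems

Stock after ordering must lie in
$$\Gamma=\{y\in\mathbb R^n_+: Ay\le \mathbf 1\},$$
where $A\ge0$ has no zero column. Put $M=\max_\Gamma\|y\|_1$ and $M^i=\max_\Gamma y^i$. SCD's warehouse constraint is the case $\sum_i y^i\le M$.

**System dynamics and objectives.** The system starts with $x_1=0$. In period $t$ the firm raises its stock from $x_t$ to some $y_t\in\Gamma$ with $y_t\ge x_t$. Demand $D_t\ge0$ arrives, the firm observes $y_t\wedge D_t$, and $x_{t+1}=(y_t-D_t)^+$.

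The purchasing, holding and lost-sales cost vectors are $c$, $h$ and $p\ge c$, and final stock is salvaged at cost. By SCD's identity (2), the expected total cost is $\sum_t\mathbb E\,\Pi(y_t)$, where
$$\Pi(y)=\mathbb E\big[c\cdot y+(h-c)\cdot(y-D)^++p\cdot(D-y)^+\big].$$

Write $b=p-c$ and $\gamma^i=h^i+b^i>0$, and let $\bar\gamma=\max_i\gamma^i$. Define
$$F^i(x)=\mathbb P(D^i<x),\qquad G^i(y,D)=\gamma^i\mathbf 1\{D^i<y^i\}-b^i,\qquad g(y)=\mathbb E\,G(y,D).$$
Sales determine $G(y_t,D_t)$. For every demand distribution,
$$\Pi(u)-\Pi(y)=g(y)\cdot(u-y)+\sum_i\gamma^i\int_{y^i}^{u^i}\big(F^i(x)-F^i(y^i)\big)\,dx,\tag{1}$$
and each integral is nonnegative.

**Clairvoyant optimal policy.** Let $y^*$ minimize $\Pi$ over $\Gamma$. Ordering up to $y^*$ in every period is feasible, hence optimal. Thus
$$\mathcal R_T=\sum_{t\le T}\mathbb E\,\Delta(y_t),\qquad \Delta(y)=\Pi(y)-\Pi(y^*)\ge0 .$$

**Random demand and regularity assumptions.**

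**Assumption 1.**

(a) *The vectors $D_t$ are i.i.d. with finite means, and $\mathbb E\min(D^i,M)\ge l>0$ for all $i$.*

(b) *Each $F^i$, restricted to $[0,M^i]$, has a derivative $f^i\in(0,\infty)$ at the point $y^{*i}$.*

SCD assume in addition that products are independent, that each demand is supported on $[0,M]$, and that each $F^i$ has a positive derivative throughout $[0,M]$. We call these the *SCD conditions*. Our policies know neither $l$ nor any $f^i$. Part (b) says that
$$\omega(s)=\max_i\ \sup_{x\in[0,M^i],\ 0<|x-y^{*i}|\le s}\left|\frac{F^i(x)-F^i(y^{*i})}{x-y^{*i}}-f^i\right|$$
tends to zero with $s$.

**The regret constant.** Let
$$g^*=g(y^*),\qquad H=\operatorname{diag}(\gamma^if^i),\qquad \Sigma=\operatorname{Cov}G(y^*,D).$$
Let $\mathcal F$ be the face of $\Gamma$ on which $g^*\cdot u$ is minimal. It contains $y^*$. Let $\mathcal K$ be the cone generated by $\mathcal F-y^*$. With $Z\sim N(0,\Sigma)$, define
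$$W(\zeta)=\arg\min_{w\in\mathcal K}\Big\{\zeta\cdot w+\tfrac12\|w\|_H^2\Big\},\qquad \kappa=\tfrac12\,\mathbb E\|W(Z)\|_H^2 .\tag{2}$$
The point $W(\zeta)$ is the $H$-projection of $-H^{-1}\zeta$ onto $\mathcal K$. Hence $W$ is Lipschitz and positively homogeneous.

In SCD's setting, put $\nu^i=1/(\gamma^if^i)$. If capacity is slack, then $\kappa=\frac12\sum_i b^ih^i\nu^i$. Suppose instead that capacity has shadow price $\lambda>0$, and that $b^i<\lambda$ for every product outside $N_+=\{i:y^{*i}>0\}$. Then $\mathcal K$ consists of the vectors supported on $N_+$ that sum to zero, and
$$\kappa=\frac12\sum_{i\in N_+}(b^i-\lambda)(h^i+\lambda)\,\nu^i\left(1-\frac{\nu^i}{\sum_{j\in N_+}\nu^j}\right).$$
Products that should not be stocked contribute nothing, however many there are.

From now on we choose units so that $M=\bar\gamma=1$. Then $|\Delta(u)-\Delta(y)|\le\|u-y\|_1\le2$ on $\Gamma$.

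## 3. Nonparametric Data-Driven Inventory Control Policies

PAN works in cycles $k=1,2,\dots$, each with a target $z_k$. Fix an integer $r\ge4$ and set
$$m_k=k^{2r},\qquad t_k=\sum_{j\le k}m_j,\qquad \rho_k=k^{1-r},\qquad \sigma_k=k^{-1/2}\rho_k .$$

All orders are placed by one subroutine, $\mathrm{Hold}(u,m)$, where $u\in\Gamma$. While $x_t\not\le u$, it sets
$$y_t=x_t\vee(y_{t-1}\wedge u).\tag{3}$$
These are *transition periods*. It then orders up to $u$ for $m$ *working periods*. Only working periods supply data.

**Probe–Audit–Newton Algorithm (PAN).**

**Step 0. (Initialization.)** Set $z_1=0$. Repeat Steps 1–4 for $k=1,2,\dots$, breaking ties by a fixed rule.

**Step 1. (Holding the target.)** Run $\mathrm{Hold}(z_k,m_k)$. Let $\hat g_k$ be the average of the observed vectors $G(z_k,D_t)$.

**Step 2. (Probing.)** Define
$$B_k=\{u\in\Gamma:\|u-z_k\|_\infty\le\rho_k\},\qquad Y_k=\{u\in B_k:\hat g_k\cdot(u-z_k)\le\rho_k^2\}.$$
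For each $i$, choose $u\in Y_k$ with the largest $i$th coordinate, call that coordinate $\beta_k^i$, and run $\mathrm{Hold}(u,k^r)$.

Let $I_k^i=[(z_k^i-\rho_k)^+,\beta_k^i)$. For an interval $J\subseteq I_k^i$, let $\hat\mu_k^i(J)$ be the fraction of these $k^r$ periods in which $D^i\in J$. Sales reveal this fraction.

**Step 3. (Auditing.)** The *walls* of product $i$ are the following intervals:

- $[z_k^i-\rho_k/2,\ z_k^i)$, if $z_k^i\ge\rho_k$;
- $[z_k^i,\ z_k^i+\rho_k/2)$, if $\beta_k^i=z_k^i+\rho_k$.

Put $\delta_k=\max_{u\in B_k}\hat g_k\cdot(z_k-u)+n\rho_k\sigma_k$. The cycle *passes* if $\delta_k\le\rho_k^2$ and every wall $J$ of every product $i$ satisfies
$$\gamma^i\rho_k\big(\hat\mu_k^i(J)-k^{-1/4}\rho_k\big)>4\delta_k .\tag{4}$$

**Step 4. (Updating.)** The cycle records a point $a_k$ and a gradient estimate $v_k$.

*Case 1: the cycle passes.* Record $(a_k,v_k)=(z_k,\hat g_k)$. Let $(\bar a_k,\bar v_k)=t_k^{-1}\sum_{j\le k}m_j(a_j,v_j)$, and set
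$$\hat f_k^i=\frac{\hat\mu_k^i(I_k^i)+k^{-1/8}\rho_k}{|I_k^i|+k^{-1/8}\rho_k},\qquad H_k=\operatorname{diag}(\gamma^i\hat f_k^i),$$
$$z_{k+1}=\arg\min_{u\in\Gamma}\Big\{\bar v_k\cdot u+\tfrac12\|u-\bar a_k\|^2_{H_k}\Big\}.\tag{5}$$

*Case 2: the cycle fails.* For each $i$, run $\mathrm{Hold}(M^ie_i,m_k)$, where $e_i$ is the $i$th unit vector. Let $\hat F^i$ be the resulting empirical version of $F^i$ on $[0,M^i]$, extended by constants. Let $a_k$ minimize the convex function $\sum_i\int_0^{y^i}(\gamma^i\hat F^i(x)-b^i)\,dx$ over $\Gamma$. Let $v_k$ be a subgradient at $a_k$ with $v_k\cdot(u-a_k)\ge0$ for all $u\in\Gamma$. Set $z_{k+1}=a_k$.

### 3.1. Algorithm Overview of PAN and Properties

**Probing.** A move of length $\rho_k$ from $y^*$ costs $O(\rho_k^2)$ per period within $\mathcal F$, but can cost order $\rho_k$ if it leaves $\mathcal F$. The set $Y_k$ admits only cheap moves. A probe therefore costs about $k^r\rho_k^2=k^{2-r}$, which is summable. It still sees about $k^r\rho_k=k$ demands in a window of width $\rho_k$.

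**Auditing.** Demand mass in a wall forces $\Pi$ to bend upward in that coordinate. If all walls carry enough mass, no point at distance $\rho_k$ from $z_k$ is as good as $z_k$. Convexity then confines $y^*$ to $B_k$.

**Updating.** Formula (5) is a Newton step based on all past cycles. Because it uses averaged gradients, it eventually places the target exactly on $\mathcal F$. Case 2 is expensive, but its probability decays faster than any power of $k$. Every optimization in PAN is a linear or convex quadratic program.

## 4. Performance Analysis of the Nonparametric Data-Driven Algorithm

**Theorem 1.** *Under Assumption 1, and in particular under the SCD conditions, PAN satisfies*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\kappa .$$

The theorem rests on two lemmas. Put
$$\varepsilon_k=\omega(2\rho_k)+k^{-1/8},\qquad \bar\varepsilon_k=t_k^{-1/2}\sum_{j\le k}m_jt_j^{-1/2}\varepsilon_j .$$
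The sequence $\varepsilon_k$ decreases to zero, and $t_k^{1/2}\le\sum_{j\le k}m_jt_j^{-1/2}\le2t_k^{1/2}$. Hence $\varepsilon_k\le\bar\varepsilon_k\to0$.

**Lemma 1.** *Under Assumption 1, $t_k\,\mathbb E\Delta(z_{k+1})=\kappa+O(\bar\varepsilon_k)$.*

**Lemma 2.** *Under Assumption 1, $\mathcal R_T=\sum_{k\le K}m_k\,\mathbb E\Delta(z_k)+O(1)$, where $K=\max\{k:t_k\le T\}$.*

We have $m_{k+1}/t_k=(2r+1)/k+O(k^{-2})$ and $(2r+1)\log K=\log T+O(1)$. The two lemmas therefore give
$$\mathcal R_T=\kappa\log T+O\Big(1+\sum_{k\le K}\bar\varepsilon_k/k\Big),\tag{6}$$
which proves Theorem 1. All remaining proofs are in the Electronic Companion below.

### 4.1. Cost of the Targets: Certification and Efficiency (Proof of Lemma 1)

Write $\mu^i(J)=\mathbb P(D^i\in J)$. Let $\mathcal E_k$ be the event that the estimates of cycle $k$ are accurate in the following sense.

- **(E1)** $\|\hat g_k-g(z_k)\|_\infty\le\sigma_k$.
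- **(E2)** $|\hat\mu_k^i(J)-\mu^i(J)|\le k^{-1/4}(\mu^i(J)+\rho_k)$ whenever $J$ is $I_k^i$ or a wall of $i$.
- **(E3)** If Case 2 occurs, then $\sup_{[0,M^i]}|\hat F^i-F^i|\le\sigma_k$ for all $i$.

The audit is sound without any smoothness.

**Lemma 3.** *Under Assumption 1(a), $\mathbb P(\mathcal E_k^c)\le10n\,e^{-\sqrt k/3}$. If $\mathcal E_k$ holds and cycle $k$ passes, then $\|z_k-y^*\|_\infty\le\rho_k$ and $\Delta(z_k)\le\rho_k^2$. If also $k\ge16$, then every $u\in Y_k$ satisfies*
$$\Delta(u)\le\Lambda_k:=(n+3)\rho_k^2+2\rho_k\sum_i\hat\mu_k^i(I_k^i).$$

With smoothness, audits almost always pass, and (5) is close to the map $W$. Put $\zeta_k=\bar v_k-g^*-H_k(\bar a_k-y^*)$.

**Lemma 4.** *Under Assumption 1 there is a constant $C_0$ such that w.o.p. cycle $k$ is* regular, *meaning that:*

(a) *$\mathcal E_k$ holds, the cycle passes, and $\Lambda_k\le C_0\rho_k^2$;*

(b) *$z_k,z_{k+1}\in\mathcal F$ and $z_{k+1}\in Y_k$;*

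(c) *$\|H_k\|\le C_0$, and $\|(H_k-H)(u-y^*)\|\le C_0\varepsilon_k\|u-y^*\|$ for all $u\in\mathcal F$;*

(d) *$z_{k+1}-y^*=W\big(\zeta_k+(H_k-H)(z_{k+1}-y^*)\big)$.*

Lemma 1 follows by showing that $\zeta_k$ is, to first order, an average of $t_k$ independent copies of $G(y^*,D)-g^*$.

### 4.2. Cost of Implementation: Probes and Carry-Over (Proof of Lemma 2)

**Lemma 5.** *Under Assumption 1(a), rule (3) is feasible. During a transition, each $y_t^i$ lies between $u^i$ and its value in the period before the transition. Given the history at its start, a transition has expected length at most $2n/l$.*

Consecutive levels in cycle $k$ are w.o.p. within $O(\rho_k)$ of $y^*$. Transitions in that cycle thus cost $O(\rho_k)$, which is summable.

### 4.3. Optimality of the Constant

No lower bound can hold at every distribution, since a policy may happen to guess $y^*$. We show that such distributions form a null set.

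Let $\mathsf P$ be a demand law on $[0,1]^n$ that either satisfies the SCD conditions or has a positive continuous joint density. Fix any $\tau>0$. Let $\theta_{ij}$, for $i\le n$ and $j\ge1$, be independent and uniform on $(-\tau2^{-j},\tau2^{-j})$. Define
$$\frac{d\mathsf P_\theta}{d\mathsf P}(d)\ \propto\ \exp\Big(\sum_{i,j}\theta_{ij}\,(d^i)^j\Big).$$
This ratio is a product of positive continuous functions of single coordinates, so $\mathsf P_\theta$ inherits the property assumed of $\mathsf P$. The ratio lies in $[e^{-2n\tau},e^{2n\tau}]$, so the family is as close to $\mathsf P$ as we wish.

**Theorem 2.** *Fix a policy that does not depend on $T$. It may be randomized, know $\mathsf P$ and $\tau$, observe all past demands, and choose any $y_t\in\Gamma$ regardless of $x_t$. For almost every $\theta$, its regret under $\mathsf P_\theta$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ge\kappa(\mathsf P_\theta).$$

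PAN attains this bound for every $\theta$.

## 5. Extensions

**Keeping every worst-case guarantee.** Let $\pi$ be any feasible policy based on sales, and let $\alpha\in(0,1)$. Choose $r\ge4$ with $(2r+1)\alpha>3$. Choose $k_0\ge16$ such that
$$\sum_{k\ge k_0}10n\,e^{-\sqrt k/3}\cdot2(2n+1)m_{k+1}\le1.\tag{7}$$

Each call $\mathrm{Hold}(u,m)$ in cycle $k+1$ is given a *price*, known before the call starts. If $k\ge k_0$, cycle $k$ passed, and $z_{k+1}\in Y_k$, the price is
$$n+m\big(\Lambda_k+\|u-z_{k+1}\|_1\big).$$
Otherwise it is $n+2m$.

The policy $\mathrm{PAN}_\pi$ runs PAN with one added rule. Let $U$ be the total price of the next call and all earlier calls. The next call waits until at least $U^{1/\alpha}$ periods have elapsed. During a wait, the firm uses (3) to reach the level that $\pi$ would choose next, and then follows $\pi$. The history shown to $\pi$ contains only the periods in which $\pi$ was followed.

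**Theorem 3.**

(a) *Under Assumption 1(a) alone, for every $T\ge1$ and in the original units,*
$$\mathcal R_T(\mathrm{PAN}_\pi)\le\mathcal R_T(\pi)+\frac{10\,\bar\gamma M^2}{l}\,T^\alpha .$$

(b) *Under Assumption 1, $\mathcal R_T(\mathrm{PAN}_\pi)=\mathcal R_T(\mathrm{PAN})+O(1)$, where the $O(1)$ bound does not depend on $\pi$. In particular, $\mathcal R_T(\mathrm{PAN}_\pi)/\log T\to\kappa$.*

For example, let $\pi$ be DDM or the mirror descent policy of Guo et al. (2026), and take $\alpha<1/2$. A bound $K\sqrt T$ for $\pi$ becomes $(K+o(1))\sqrt T$, uniformly over distributions with a common $l$. On each instance satisfying Assumption 1, the regret is $(\kappa+o(1))\log T$.

**A bounded remainder.** Suppose $\omega(s)=O(s^q)$ for some $q>0$, as happens when each density is Hölder continuous near $y^{*i}$. Then $\bar\varepsilon_k$ decays like a power of $k$. By (6) and Theorem 3(b), both policies satisfy
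$$\mathcal R_T=\kappa\log T+O(1).$$

## References

Besbes, O., A. Muharremoglu. 2013. On implications of demand censoring in the newsvendor problem. *Management Science* **59**(6) 1407–1424.

Duchi, J. C., F. Ruan. 2021. Asymptotic optimality in stochastic optimization. *Annals of Statistics* **49**(1) 21–48.

Guo, S., C. Shi, C. Yang, C. Zacharias. 2026. An online mirror descent learning algorithm for multiproduct inventory systems. *Operations Research*, doi:10.1287/opre.2024.0982.

Hihat, M., S. Gaïffas, G. Garrigos, S. Bussy. 2023. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *NeurIPS*.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* **34**(1) 103–123.

Ichikawa, K., K. Takemura, T. Matsuoka. 2026. Online inventory optimization in non-stationary environment. *ICLR*.

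Ignall, E., A. F. Veinott. 1969. Optimality of myopic inventory policies for several substitute products. *Management Science* **15**(5) 284–304.

Lai, T. L., H. Robbins. 1979. Adaptive design and stochastic approximation. *Annals of Statistics* **7**(6) 1196–1221.

Lyu, J., J. Xie, S. Yuan, Y. Zhou. 2025. A minibatch stochastic gradient descent-based learning metapolicy for inventory systems with myopic optimal policy. *Management Science* **71** 5572–5588.

Lyu, J., S. Yuan, B. Zhou, Y. Zhou. 2024. Regret optimality of sample average approximation for data-driven newsvendor problems: A general optimization perspective. arXiv:2407.04900.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**(3) 1269–1283.

Pineci, A., Y. Xu. 2026. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

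Rissanen, J. 1986. Stochastic complexity and modeling. *Annals of Statistics* **14**(3) 1080–1100.

Shapiro, A. 1989. Asymptotic properties of statistical estimators in stochastic programming. *Annals of Statistics* **17**(2) 841–858.

Shi, C., W. Chen, I. Duenyas. 2016. Nonparametric data-driven algorithms for multiproduct inventory systems with censored demand. *Operations Research* **64**(2) 362–370.

Wu, Y., R. Shariff, T. Lattimore, C. Szepesvári. 2016. Conservative bandits. *ICML*.

Zhai, A. 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields* **170** 821–845.

---

# Electronic Companion

The constants $C$ and $c_0>0$ depend only on the instance and the algorithm's parameters, and may change from line to line.

Whether a period is a working period, a transition period or a period of $\pi$ is decided before its demand arrives. We may therefore draw the demands for these three kinds of period from three independent i.i.d. streams. All targets, estimates and prices are then functions of the first stream alone.

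## EC.1. Local Structure of the Clairvoyant Problem

Suppose Assumption 1 holds. Since $F^i$ is monotone and bounded, the difference quotients in the definition of $\omega$ lie in $[c_0,C]$ on all of $[0,M^i]$. For $y\in\Gamma$ and $w=y-y^*$, this and (1) give
$$\|g(y)-g^*\|\le C\|w\|,\qquad (g(y)-g^*)\cdot w\ge c_0\|w\|^2,\tag{EC.1}$$
$$\|g(y)-g^*-Hw\|\le\omega(\|w\|_\infty)\|w\|,\qquad \big|\Delta(y)-g^*\cdot w-\tfrac12\|w\|_H^2\big|\le\omega(\|w\|_\infty)\|w\|^2.\tag{EC.2}$$
Optimality of $y^*$ and (EC.2) imply $y^*\in\mathcal F$. Then (1) shows that $y^*$ is unique.

**Lemma EC.1.** *There is $\eta>0$ such that the following hold whenever $z$ minimizes $v\cdot u$ over $u\in\Gamma$.*

(a) *$(v-g^*)\cdot(z-y^*)\le0$.*

(b) *If $\|v-g^*\|\le\eta$, then $z\in\mathcal F$.*

(c) *If also $\|z-y^*\|\le\eta$, then $z-y^*=W\big(v-g^*-H(z-y^*)\big)$.*

*Proof.* (a) We have $v\cdot(z-y^*)\le0\le g^*\cdot(z-y^*)$.

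(b) For the objective $g^*$, each vertex outside $\mathcal F$ is strictly worse than each vertex of $\mathcal F$. There are finitely many vertices, so this persists for $v$ near $g^*$.

(c) Put $w=z-y^*$. Since $g^*\cdot u$ is constant on $\mathcal F$, we have $(v-g^*)\cdot(w'-w)\ge0$ for all $w'\in\mathcal F-y^*$. For small $\eta$, this polytope agrees with $\mathcal K$ in the ball of radius $2\eta$. By convexity the inequality extends to all $w'\in\mathcal K$. This is the optimality condition in (2) for $\zeta=v-g^*-Hw$. **Q.E.D.**

## EC.2. Proof of Lemma 1: Certification and Efficiency

*Proof of Lemma 3.* Each estimate uses fresh samples, so we condition on the history before they are drawn.

Since $m_k\sigma_k^2=k$, Hoeffding's inequality bounds the failure probability of (E1) by $2ne^{-2k}$. The same bound holds for (E3), because $\mathbb P(\sup|\hat F-F|>s)\le2e^{-2ms^2}$ for $m$ samples (Massart 1990).

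For (E2), consider a binomial count with mean $\bar N=k^r\mu^i(J)$. The permitted deviation is $s=k^{-1/4}(\bar N+k)$. Bernstein's inequality bounds the failure probability by
$$2\exp\big(-s^2/(2\bar N+2s/3)\big)\le2e^{-3\sqrt k/8}.$$
There are at most $3n$ intervals, and the bound on $\mathbb P(\mathcal E_k^c)$ follows.

Now suppose that $\mathcal E_k$ holds and the cycle passes, and drop the index $k$. By (E1),
$$g(z)\cdot(u-z)\ge-\delta\qquad\text{for all }u\in B.\tag{EC.3}$$
By (E2), $\hat\mu^i(J)-k^{-1/4}\rho\le2\mu^i(J)$. So (4) gives $\gamma^i\rho\,\mu^i(J)/2>\delta$ for every wall $J$.

Suppose $\|y^*-z\|_\infty>\rho$. By convexity, some $u\in\Gamma$ has $\|u-z\|_\infty=\rho$ and $\Pi(u)\le\Pi(z)$. Then $g(z)\cdot(u-z)\le0$ by (1). Hence $\hat g\cdot(u-z)\le n\rho\sigma\le\delta\le\rho^2$, that is, $u\in Y$.

Pick $i$ with $|u^i-z^i|=\rho$. Because $u\in Y$, product $i$ has a wall $J$ on the side of $u^i$. On the outer half of the segment from $z^i$ to $u^i$ we have $|F^i(x)-F^i(z^i)|\ge\mu^i(J)$. By (1) and (EC.3),
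$$\Pi(u)-\Pi(z)\ge-\delta+\gamma^i\rho\,\mu^i(J)/2>0,$$
a contradiction. Thus $y^*\in B$, and (1) and (EC.3) give $\Delta(z)\le\delta\le\rho^2$.

Finally, let $u\in Y$. Then $g(z)\cdot(u-z)\le2\rho^2$, and the $i$th integral in (1) is at most $\rho\,\mu^i(I^i)$. For $k\ge16$, (E2) gives $\mu^i(I^i)\le2\hat\mu^i(I^i)+\rho$. Adding these bounds yields $\Delta(u)\le\Lambda$. **Q.E.D.**

*Proof of Lemma 4.* Throughout, $k$ exceeds a deterministic threshold.

**Part 1: every record is accurate.** We claim that on $\mathcal E_k$,
$$\|a_k-y^*\|\le C\rho_k,\qquad\|v_k-g^*-H(a_k-y^*)\|\le C\varepsilon_k\rho_k.\tag{EC.4}$$
If the cycle passes, this follows from Lemma 3, (E1) and (EC.2).

Suppose it fails, and extend $F^i$ by constants outside $[0,M^i]$. By (E3), $\|v_k-\tilde g\|_\infty\le\sigma_k$ for some $\tilde g$ whose $i$th entry lies between the one-sided limits of $\gamma^iF^i-b^i$ at $a_k^i$. The bounds (EC.1) come from coordinatewise bounds that survive one-sided limits, so they hold with $\tilde g$ in place of $g(a_k)$. Lemma EC.1(a) gives
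$$c_0\|a_k-y^*\|^2\le(\tilde g-v_k)\cdot(a_k-y^*).$$
Hence $\|a_k-y^*\|+\|v_k-g^*\|\le C\sigma_k$, which implies (EC.4). By Lemma EC.1(b), on $\mathcal E_k$ a failed cycle also has
$$z_{k+1}=a_k\in\mathcal F,\qquad z_{k+1}-y^*=o(\rho_k).\tag{EC.5}$$

**Part 2: curvature.** Suppose that $\mathcal E_k$ holds and the cycle passes. The endpoints of $I=I_k^i$ are within $2\rho_k$ of $y^{*i}$. If $y^{*i}>0$, then $|I|\ge\rho_k$. If $y^{*i}=0$, then $I$ starts at $0$. In both cases
$$\big|\mu^i(I)-f^i|I|\big|\le4\omega(2\rho_k)|I|.$$
With (E2), this gives $\Lambda_k=O(\rho_k^2)$ and
$$\hat f_k^i=\frac{f^i|I|+k^{-1/8}\rho_k}{|I|+k^{-1/8}\rho_k}+O(\varepsilon_k).$$
The fraction lies between $f^i$ and $1$, so the eigenvalues of $H_k$ lie in $[c_0,C]$. Moreover, $\hat f_k^i=f^i+O(\varepsilon_k)$ whenever $|I|\ge c_0\rho_k$.

We check that $|I|\ge c_0\rho_k$ whenever some $u\in\mathcal F$ has $u^i>0$. Only the case $y^{*i}=0$ remains. Fix such a $u$ and put $u'=z_k+s\rho_k(u-z_k)$ for a small constant $s>0$. We have $g^*\cdot(u-z_k)\le0$ and $\|\hat g_k-g^*\|\le C\rho_k$, so
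$$\hat g_k\cdot(u'-z_k)\le Cs\rho_k^2\le\rho_k^2 .$$
Thus $u'\in Y_k$ and $|I|=\beta_k^i\ge su^i\rho_k$.

In every other coordinate, $u^i-y^{*i}=0$ for all $u\in\mathcal F$. This proves (c) for a passing cycle on $\mathcal E_k$.

**Part 3: the next target.** W.o.p., $\mathcal E_j$ holds for all $j$ with $k^{1/4}\le j\le k$. All records are bounded, and the earlier cycles have total weight $O(k^{-3(2r+1)/4})=o(\rho_k)$ in the averages. Also, $\sum_{j\le k}m_j\rho_j=O(t_k\rho_k)$. Averaging (EC.4) gives
$$\bar a_k-y^*=O(\rho_k),\qquad\bar v_k-g^*-H(\bar a_k-y^*)=o(\rho_k).\tag{EC.6}$$

Suppose cycle $k$ passes. Then $\zeta_k=O(\rho_k)$. By (5), $z_{k+1}$ minimizes $v\cdot u$ over $\Gamma$ for
$$v=\bar v_k+H_k(z_{k+1}-\bar a_k)=g^*+H_k(z_{k+1}-y^*)+\zeta_k .$$
Lemma EC.1(a) gives $\|z_{k+1}-y^*\|\le C\|\zeta_k\|$. Parts (b) and (c) of that lemma then give $z_{k+1}\in\mathcal F$ and property (d).

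Together with (EC.5), this shows that $z_{k+1}\in\mathcal F$ w.o.p., whatever the audit's outcome. Consequently, w.o.p. $a_j\in\mathcal F$ for all $j$ with $k^{1/4}\le j\le k$. If cycle $k$ passes, (c) now gives $(H_k-H)(\bar a_k-y^*)=o(\rho_k)$, so $\zeta_k=o(\rho_k)$ by (EC.6). Using (EC.5) for a failed cycle, we conclude that w.o.p.
$$z_{k+1}\in\mathcal F,\qquad z_{k+1}-y^*=o(\rho_k).\tag{EC.7}$$

**Part 4: the audit passes.** Apply (EC.7) at $k-1$ and at $k$, and suppose $\mathcal E_k$ holds. Then $\hat g_k-g^*=o(\rho_k)$. Since $g^*\cdot(z_k-u)\le0$ on $\Gamma$, we get $\delta_k=o(\rho_k^2)$. Each wall has $\hat\mu_k^i(J)=(f^i/2+o(1))\rho_k$. The cycle therefore passes.

Finally, $z_{k+1}-z_k=o(\rho_k)$ and $g^*\cdot(z_{k+1}-z_k)=0$. Hence $\hat g_k\cdot(z_{k+1}-z_k)=o(\rho_k^2)$, and $z_{k+1}\in Y_k$. **Q.E.D.**

*Proof of Lemma 1.* Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $s_k=|z_k-y^*|_2$. The vector
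$$S_k=\sum_{j\le k}m_j\big(\hat g_j-g(z_j)\big)$$
is a sum of $t_k$ bounded martingale differences, so $|S_k|_2\le Ct_k^{1/2}$. If cycle $k$ is regular, then
$$\zeta_k-\frac{S_k}{t_k}=\frac1{t_k}\sum_{j\le k}m_j\big[v_j-\hat g_j+g(z_j)-g^*-H_k(a_j-y^*)\big],$$
and each bracket is bounded by $C$. If cycle $j$ is also regular, its bracket equals $g(z_j)-g^*-H_k(z_j-y^*)$. By (EC.2) and Lemma 4(c), this has norm at most $C\varepsilon_j\|z_j-y^*\|$.

Lemma 4 gives $\sum_jm_j\,\mathbb P(\text{cycle }j\text{ is not regular})^{1/2}<\infty$. Using Lemma 4(d) and the Lipschitz property of $W$, we obtain
$$\big|z_{k+1}-y^*-W(S_k/t_k)\big|_2\le C\varepsilon_ks_{k+1}+\frac C{t_k}\Big(1+\sum_{j\le k}m_j\varepsilon_js_j\Big).\tag{EC.8}$$

Let $X_k=\max_{j\le k}t_j^{1/2}s_j$. The right side of (EC.8) is at most $Ct_k^{-1/2}\bar\varepsilon_k(1+X_{k+1})$. Therefore
$$t_{k+1}^{1/2}s_{k+1}\le C+C\bar\varepsilon_kX_{k+1}.$$
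Once $C\bar\varepsilon_k\le1/2$, this yields $X_{k+1}\le\max(X_k,2C)$. So $X_k$ is bounded, and the right side of (EC.8) is $O(t_k^{-1/2}\bar\varepsilon_k)$.

Let $S_k^*$ be the sum of $G(y^*,D_t)-g^*$ over the same $t_k$ periods. Its terms are i.i.d. with covariance $\Sigma$. By orthogonality of martingale differences,
$$|S_k-S_k^*|_2^2\le\sum_{j\le k}m_j\sum_i\mathbb E\big|F^i(z_j^i)-F^i(y^{*i})\big|\le C\sum_{j\le k}m_js_j\le Ct_k^{1/2}.$$

We use Theorem 1.1 of Zhai (2018). It states that the normalized sum of $t$ independent centered vectors in $\mathbb R^n$, each with covariance $\Sigma$ and norm at most $\beta$, is within quadratic Wasserstein distance $5\sqrt n\,\beta(1+\log t)/\sqrt t$ of $N(0,\Sigma)$.

The map $W$ is Lipschitz and positively homogeneous, and $t_k^{-1/4}\le\bar\varepsilon_k$. The preceding estimates therefore give
$$\big(t_k\,\mathbb E\|z_{k+1}-y^*\|_H^2\big)^{1/2}=\sqrt{2\kappa}+O(\bar\varepsilon_k).$$
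If cycle $k+1$ is regular, then $g^*\cdot(z_{k+1}-y^*)=0$, and (EC.2) gives
$$\Delta(z_{k+1})=\big(\tfrac12+O(\varepsilon_k)\big)\|z_{k+1}-y^*\|_H^2 .$$
The complementary event has probability $O(k^{-q})$ for every $q$. The lemma follows. **Q.E.D.**

## EC.3. Proof of Lemma 2: Probes and Carry-Over

*Proof of Lemma 5.* Since $x_t\le y_{t-1}$, rule (3) gives $y_t\ge x_t$ and $y_{t-1}\wedge u\le y_t\le y_{t-1}$. As $A\ge0$, we have $y_t\in\Gamma$. Induction gives the second claim.

Product $i$ is not ordered while $x_t^i>u^i$. Once $x_t^i\le u^i$, this inequality persists. It holds at the latest when the cumulative sum of $\min(D^i,1)$ reaches $1$. That sum is then at most $2$, so Wald's identity bounds the expected time by $2/l$. Sum over $i$. **Q.E.D.**

*Proof of Lemma 2.* Call the working periods of Step 1 *main periods*. The other periods of cycle $k\ge16$ are of three kinds.

- *Probes.* In a regular cycle they cost at most $nk^r\Lambda_k=O(k^{2-r})$, by Lemmas 3 and 4. In any cycle they cost at most $2nk^r$.
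- *Working periods of Case 2.* These cost at most $2nm_k$ and occur only in cycles that are not regular.
- *Transitions.* There are at most $2n+1$. By Lemma 5, a transition from $u'$ to $u$ has conditional expected regret at most $(2n/l)(\|u'-y^*\|_1+\|u-y^*\|_1)$. W.o.p. all levels held in cycles $k-1$ and $k$ are within $O(\rho_k)$ of $y^*$. The expected cost is thus $O(\rho_k)$.

Since $r\ge4$, these periods have finite expected regret over the infinite horizon. Their expected number in cycle $k$ is $O(k^r)$.

Let $K'=\max\{k:t_k\le T/2\}$. By Lemma 1, $m_k\mathbb E\Delta(z_k)=O(1/k)$, so the terms with $K'<k\le K+1$ sum to $O(1)$. No cycle after $K+1$ starts by period $T$. This proves the upper bound on $\mathcal R_T$.

For the lower bound, cycle $K'$ is unfinished at $T$ only if the first $K'$ cycles contain more than $T/2$ periods that are not main periods. By Markov's inequality this has probability $O(K^{r+1}/T)=O(K^{-r})$. A regular cycle has $m_k\Delta(z_k)\le k^2$ by Lemma 3. So the expected main-period regret of cycles $1,\dots,K'$ that falls after $T$ is at most
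$$O(K^{3-r})+\sum_k2m_k\,\mathbb P(\text{cycle }k\text{ is not regular})=O(1).$$
**Q.E.D.**

## EC.4. Proof of Theorem 2: The Lower Bound

The first lemma adapts the argument of Rissanen (1986).

**Lemma EC.2.** *Let $dQ_s=e^{s\phi-\chi(s)}dQ$ be probability laws, for $s$ in an open interval, where $\phi$ is bounded and not almost surely constant. Let $\psi$ be a real function of $s$. Let $\hat\psi_t$ depend on the first $t-1$ of a sequence of i.i.d. draws from $Q_s$ and on an independent seed. Put $V_T(s)=\sum_{t\le T}\mathbb E_s(\hat\psi_t-\psi(s))^2$. Then, at almost every $s$ where $\psi$ is differentiable,*
$$\liminf_{T\to\infty}\frac{V_T(s)}{\log T}\ge\frac{\psi'(s)^2}{\chi''(s)} .$$

*Proof.* Recall that $\chi'(s)$ and $\chi''(s)>0$ are the mean and variance of $\phi$ under $Q_s$.

Take positive rationals $a,v,c_1$ with $\vartheta=c_1v/a^2<1$, and a closed rational interval $J$ on which $\chi''\le v$. Let $E$ consist of the $s\in J$ such that

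- $|\psi(s')-\psi(s)|\ge a|s'-s|$ for all $s'\in J$, and
- $V_T(s)\le c_1\log T$ for infinitely many $T\in\{2,4,8,\dots\}$.

Since $V_T$ is nondecreasing in $T$, every exceptional $s$ lies in one of these countably many sets. It suffices to show that $E$ is null.

The inverse of $\psi|_E$ is $1/a$-Lipschitz. Extend it to a $1/a$-Lipschitz map $\iota:\mathbb R\to J$. Let $\mathbb Q$ be the law of the seed and the first $T$ draws when draw $t$ has conditional law $Q_{\iota(\hat\psi_t)}$. Let $\mathbb Q_s$ be their law under $s$.

On $J$ we have $\mathrm{KL}(Q_s\|Q_{s'})\le v(s-s')^2/2$. For $s\in E_T=\{s\in E:V_T(s)\le c_1\log T\}$, the chain rule therefore gives
$$\mathrm{KL}(\mathbb Q_s\|\mathbb Q)\le\tfrac{\vartheta}{2}\log T .$$

Fix $\vartheta'\in(\vartheta,1)$ and $C_1$ with $1-v/C_1^2\ge\max(1/2,\vartheta/\vartheta')$. Let $\mathcal A_s$ be the event that the sample mean of $\phi$ differs from $\chi'(s)$ by less than $C_1/\sqrt T$. Chebyshev's inequality gives $\mathbb Q_s(\mathcal A_s)\ge1-v/C_1^2$. By data processing,
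$$\mathrm{KL}(\mathbb Q_s\|\mathbb Q)\ge\mathbb Q_s(\mathcal A_s)\log\frac1{\mathbb Q(\mathcal A_s)}-\log2 .$$
Hence $\mathbb Q(\mathcal A_s)\ge\frac14T^{-\vartheta'/2}$ for $s\in E_T$.

Values of $\chi'(s)$ that are $2C_1/\sqrt T$ apart give disjoint events $\mathcal A_s$. A maximal such separated subset of $\chi'(E_T)$ thus has at most $4T^{\vartheta'/2}$ points. So $\chi'(E_T)$ has outer measure at most $16C_1T^{(\vartheta'-1)/2}$, which is summable over powers of two. By Borel–Cantelli, $\chi'(E)$ is null. Since $\chi''$ is bounded away from zero on $J$, so is $E$. **Q.E.D.**

*Proof of Theorem 2.* Quantities such as $y^*$, $H$, $\Sigma$ and $W$ refer to $\mathsf P_\theta$.

**Part 1: sensitivity of the optimum.** Let $\Phi$ be the countable set of nonzero functions $\phi(d)=\sum_{i,j}\upsilon_{ij}(d^i)^j$ with finitely many nonzero coefficients, all rational. Replacing $\theta$ by $\theta+s\upsilon$ tilts $\mathsf P_\theta$ by $e^{s\phi}$. Let $g_s$ and $y_s$ be the resulting gradient map and optimum. Uniformly in $y$,
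$$g_s(y)=g(y)+s\operatorname{Cov}\big(G(y,D),\phi(D)\big)+O(s^2).$$
The covariance is continuous in $y$. Denote its value at $y^*$ by $\zeta_\phi$.

The point $y_s$ minimizes $g_s(y_s)\cdot u$ over $\Gamma$. Lemma EC.1(a) and (EC.1) give $y_s-y^*=O(|s|)$. Lemma EC.1(c) and (EC.2) then give
$$y_s-y^*=W\big(s\zeta_\phi+o(|s|)\big).$$
So at every $\theta$, the optimum has right derivative $W(\zeta_\phi)$ and left derivative $-W(-\zeta_\phi)$ in direction $\upsilon$.

**Part 2: two almost-sure properties.** A real function with one-sided derivatives everywhere is differentiable outside a countable set. Indeed, at a corner, subtracting a line of suitable rational slope produces a strict local extremum, and strict local extrema are countable.

For a closed box $\mathsf B$ with rational corners, let $y^{\mathsf B}$ be the nearest point to $y$ in $\mathsf B$. For a rational vector $\xi$, apply Lemma EC.2 along each line parallel to $\upsilon$, with $\psi(s)=\xi\cdot y_s$ and $\hat\psi_t=\xi\cdot y_t^{\mathsf B}$.

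The optimum and the finite-horizon expectations are continuous in $\theta$, so the exceptional sets are measurable. Fubini's theorem shows that for almost every $\theta$, simultaneously for all $\phi$, $\xi$ and $\mathsf B$,
$$W(-\zeta_\phi)=-W(\zeta_\phi),\qquad\liminf_{T\to\infty}\frac{\sum_{t\le T}\mathbb E\big(\xi\cdot(y_t^{\mathsf B}-y^*)\big)^2}{\log T}\ge\frac{(\xi\cdot W(\zeta_\phi))^2}{\operatorname{Var}\phi}.\tag{EC.9}$$
Fix such a $\theta$.

**Part 3: evaluating $\kappa$.** For $w\in\mathbb R^n$, the variable $w\cdot G(y^*,D)$ is a sum of bounded functions of single coordinates. It is therefore an $L^2$ limit of elements of $\Phi$ plus constants. Along such a sequence, $\zeta_\phi\to\Sigma w$ and $\operatorname{Var}\phi\to w\cdot\Sigma w$.

By (EC.9) and continuity, $W$ is odd on the range of $\Sigma$. There it takes values in the subspace $\mathcal K\cap(-\mathcal K)$, so it also minimizes the quadratic in (2) over that subspace. Let $(w_j)$ be an $H$-orthonormal basis of the subspace. Then, for $\zeta$ in the range of $\Sigma$,
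$$W(\zeta)=-\sum_j(w_j\cdot\zeta)\,w_j,\qquad\text{and so}\qquad\kappa=\tfrac12\sum_jw_j\cdot\Sigma w_j .$$

**Part 4: conclusion.** Fix $\epsilon\in(0,1)$. Apply (1) at $y^*$. The linear term is nonnegative, and each integral can only decrease when its endpoint moves toward $y^{*i}$. So for a small enough rational box $\mathsf B\ni y^*$,
$$\Delta(y)\ge\tfrac{1-\epsilon}2\|y^{\mathsf B}-y^*\|_H^2\qquad\text{for all }y\in\Gamma .$$

We may assume that $\liminf\mathcal R_T/\log T$ is finite. Along a subsequence attaining it, the matrices
$$\frac1{\log T}\sum_{t\le T}\mathbb E\,(y_t^{\mathsf B}-y^*)(y_t^{\mathsf B}-y^*)^\top$$
are bounded. Pass to a further subsequence on which they converge to some $V$.

By (EC.9), $\xi\cdot V\xi\ge(\xi\cdot W(\zeta_\phi))^2/\operatorname{Var}\phi$ for rational $\xi$, and hence for all $\xi$. Take $\xi=Hw_j$ and let $\phi$ approximate $w_j\cdot G(y^*,D)$ as in Part 3. This gives
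$$(Hw_j)\cdot V(Hw_j)\ge w_j\cdot\Sigma w_j,$$
an inequality that is trivial when its right side is zero. Bessel's inequality $\|w\|_H^2\ge\sum_j(Hw_j\cdot w)^2$ now yields $\liminf\mathcal R_T/\log T\ge(1-\epsilon)\kappa$. Let $\epsilon\downarrow0$. **Q.E.D.**

## EC.5. Extensions: Proof of Theorem 3

*Proof of part (a).* We bound the regret in each kind of period.

*Periods of $\pi$.* These form an initial segment, of length at most $T$, of a run of $\pi$ on its own demand stream. Since $\Delta\ge0$, they contribute at most $\mathcal R_T(\pi)$.

*Working periods.* The calls started by period $T$ have total price at most $T^\alpha$. By Lemma 3 and the Lipschitz bound on $\Delta$, a price in cycle $k+1$ covers the regret of that call's working periods, unless $k\ge k_0$ and $\mathcal E_k$ fails. Cycle $k+1$ has at most $(2n+1)m_{k+1}$ working periods. By (7), working periods contribute at most $T^\alpha+1$.

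*Transitions.* Every price is at least $n$, so at most $T^\alpha/n$ calls start by period $T$. Each call accounts for at most two transitions: its own, and one in the wait that follows it. The initial wait needs none, because $x_1=0$. By Lemma 5, transitions contribute at most
$$2\cdot\frac{2n}l\cdot\frac{2T^\alpha}n=\frac{8T^\alpha}l .$$

Since $l\le1$ in normalized units, the excess over $\mathcal R_T(\pi)$ is at most $10T^\alpha/l$. Restoring units replaces $l$ by $l/M$ and multiplies costs by $\bar\gamma M$.

*Proof of part (b).* Let $L\ge k_0$ be the least index from which all cycles are regular. By Lemma 4, $L$ has finite moments of all orders.

The total price of cycle $k$ is always $O(m_k)$, since $\Lambda_{k-1}\le3n+3$. For $k>L$ it is at most
$$n(n+1)+C_0\rho_{k-1}^2(m_k+nk^r)+n^2k^r\rho_k=O(k^2).$$
The cumulative price through cycle $k$ is therefore at most $C(L^{2r+1}+k^3)$.

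At least $t_{k-1}\ge c_0k^{2r+1}$ periods precede cycle $k\ge2$. Since $(2r+1)\alpha>3$, no call waits in any cycle $k\ge CL^{1/\alpha}$. All waits thus end by a time polynomial in $L$, so the total waiting time has finite mean.

The number of calls that follow a wait is at most the total waiting time. By Lemma 5, their transitions have finite expected total length. Every other call starts from the same level as in PAN.

The added periods hence have finite expected number and finite expected regret, with bounds that do not involve $\pi$. Counting them among the periods that are not main periods, the proof of Lemma 2 applies to $\mathrm{PAN}_\pi$. The two policies have the same targets $z_k$, so their regrets differ by $O(1)$. **Q.E.D.**
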